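# AC Optimal Power Flow: iterated Bound Tightening at fixed relative accuracy in nearly linear time on networks of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** One pass of Optimization-Based Bound Tightening (OBBT) for the AC Optimal Power Flow problem solves a linear number of convex relaxations, and the passes have to be repeated. We consider Oustry's Conic Programming relaxation on networks of bounded treewidth, and OBBT steps that keep a safety margin equal to a fixed fraction $\epsilon>0$ of the tightened interval. Given the cost of a feasible solution, we compute valid bounds at least as tight as those reached by any number of such steps, in any order. The algorithm is deterministic. Its number of arithmetic operations is nearly linear in the network size, and polylogarithmic in the magnitude of the data and in the inverse feasibility tolerance. For cliques of $\omega$ buses, it grows as $\epsilon^{-O(\omega^2)}$. Under the Orthogonal Vectors Hypothesis, this exponent is optimal up to a constant factor among strongly subquadratic algorithms for a single pass.

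**Keywords** ACOPF, Global Optimization, Bound Tightening, Semidefinite Programming, treewidth.

## 1 Introduction

### 1.1 Motivation and related works

Several successful Global Optimization methods for the Alternating-Current Optimal Power Flow (ACOPF) problem rely on OBBT [13, 17, 21, 22]. Each quantity of interest is minimized and maximized over a convex relaxation, intersected with an objective cutoff. The new bounds strengthen the relaxation, and the process starts again.

The experiments of Oustry [21] show both the power and the price of this method. The conic relaxation and its tightening account for 33 of the 35 instances solved to global optimality. But whereas the Semidefinite Programming (SDP) relaxation takes at most about 40 seconds, four passes of tightening can exceed ten hours. That paper leaves open how to make OBBT scale, and suggests using the graph structure. Four lines of work bear on this question.

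- **Cheaper passes.** The subproblems can be filtered and ordered [16], restricted to a neighbourhood [20], solved in batches [7], or moved offline [2]. To our knowledge, none of these techniques matches the strength of a full pass with a subquadratic worst-case cost.
- **Limits of Bound Tightening.** The limit of iterated domain reduction is studied in [11]. For feasibility-based tightening of linear constraints, it can be computed by one linear program [5].
- **Algorithms for small treewidth.** One convex program of bounded treewidth can be solved to high accuracy in nearly linear time [14, 19]. This gives nearly quadratic time for one pass, to be multiplied by the number of passes. Discretization over a tree decomposition [6] has linear size, but its cost is polynomial in the inverse feasibility tolerance.
- **Dynamic Interior-Point methods.** For network flows, potential reduction with steps measured in the $\ell_1$ norm [12] accommodates monotone changes of the network [9, 10]. These algorithms follow a single objective.

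### 1.2 Contributions and organization of the paper

We show that, at bounded treewidth and fixed relative accuracy, the whole OBBT process costs only polylogarithmically more than reading the network.

- We give a data structure for bounded, strictly feasible semidefinite systems of bounded width. As constraints are added, it maintains the ranges of *all* variables, each within a fraction $\epsilon$ of its *current* length. For fixed $\epsilon$, the amortized cost per constraint is polylogarithmic (Theorem 7).
- For ACOPF with cliques of at most $\omega$ buses, we deduce an algorithm with $n(\log n/\epsilon)^{O(\omega^2)}\log^6(H/\delta)$ operations. Here $n$ is the network size, $H$ bounds $n$ and the data, and $\delta$ is the feasibility tolerance. Its bounds are valid and at least as tight as the limit of OBBT with relative margin $\epsilon$ and tolerance $\delta$ (Theorem 10).
- Under the Orthogonal Vectors Hypothesis, a strongly subquadratic algorithm for one pass must pay a factor $\epsilon^{-\Omega(\omega^2)}$, once $\omega$ exceeds an absolute constant (Theorem 12). In particular, a pass with polylogarithmic dependence on $1/\epsilon$ needs essentially quadratic time.

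Section 2 defines the problem. Section 3 builds an online feasibility test, which combines the $\ell_1$ potential reduction of [9, 10, 12] with the merging of coresets [1]. Section 4 turns this test into the data structure, and Section 5 applies it to ACOPF. Section 6 proves the lower bound.

### 1.3 Mathematical notation

For a compact convex set $K$ and $\epsilon\ge0$, we write
$$K^\epsilon=K+\epsilon(K-K).$$
If $K$ is an interval, each end moves outwards by $\epsilon$ times the length $|K|$. This operation preserves inclusions and commutes with affine maps. Since $K^\alpha-K^\alpha=(1+2\alpha)(K-K)$, we have
$$(K^\alpha)^\eta=K^{\alpha'},\qquad 1+2\alpha'=(1+2\alpha)(1+2\eta).\tag{1}$$

For a finite list $\mathcal A$ of vectors, $\mathsf{aco}(\mathcal A)$ is the set of their linear combinations whose coefficients have $\ell_1$ norm at most one. Upper bounds on running time count arithmetic operations, comparisons and square roots on real numbers. Angles are represented by their sines and cosines.

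## 2 The Conic Programming relaxation and its tightening

### 2.1 Formulation

The network has buses $\mathcal B$, lines $\mathcal L$, and generators $\mathcal G_b$ at each bus $b$. The variables are the injections $S_g\in\mathbb C$ and the voltages $V_b\in\mathbb C$. Put $W_{ba}=V_bV_a^*$. The flow leaving $b$ on the line to $a$ is $F_{ba}=y_{ba}W_{bb}+y'_{ba}W_{ba}$, with given complex coefficients.

ACOPF minimizes a sum $f(S)$ of convex quadratic functions of the $\mathsf{Re}(S_g)$, subject to
$$\underline s_g\le S_g\le\bar s_g,\qquad \sum_{g\in\mathcal G_b}S_g-S_b^{\mathsf d}=y_bW_{bb}+\sum_aF_{ba},\qquad |F_{ba}|\le\bar S_{ba},\tag{2}$$
and to the limits $\underline v_b\le|V_b|\le\bar v_b$ at the buses and $\underline\theta_{ba}\le\angle W_{ba}\le\bar\theta_{ba}$ on the lines. Magnitude limits lie in $(0,2]$ and angle limits in $[-\pi/2,\pi/2]$.

Let $n\ge3$ be the number of buses and generators, and let $H\ge n$ bound the moduli of the data. We are given the cost $\overline{\mathsf{obj}}$ of a feasible solution. We are also given a tree decomposition of the network with $O(n)$ cliques $\mathcal B_k$, each of at most $\omega$ buses. Put $\mathcal E=\bigcup_k\mathcal B_k\times\mathcal B_k$.

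The relaxation of [21] keeps $S$ and a Hermitian array $W$ indexed by $\mathcal E$. It adds real variables $L_b$ for $|V_b|$ and $R_{ba}=R_{ab}$ for $|V_b||V_a|$. With the cutoff, it consists of (2) and three groups of constraints. The first is
$$W_{\mathcal B_k\mathcal B_k}\succeq0,\quad \begin{pmatrix}1&L_{\mathcal B_k}^\top\\ L_{\mathcal B_k}&R_{\mathcal B_k\mathcal B_k}\end{pmatrix}\succeq0,\quad R_{bb}=W_{bb},\quad |W_{ba}|\le R_{ba},\quad f(S)\le\overline{\mathsf{obj}}.\tag{3}$$
The second, for $(b,a)\in\mathcal E$, is
$$\underline v_b\le L_b\le\bar v_b,\qquad \underline v_b\underline v_a\le R_{ba}\le\bar v_b\bar v_a,\qquad [\ell_b\ell_a]\ge0.\tag{4}$$
Here $\ell_b$ ranges over $L_b-\underline v_b$ and $\bar v_b-L_b$, and the bracket replaces $L_bL_a$ by $R_{ba}$. The third, for each line, is
$$\mathsf{Im}(e^{-\mathbf i\underline\theta_{ba}}W_{ba})\ge0\ge\mathsf{Im}(e^{-\mathbf i\bar\theta_{ba}}W_{ba}),\qquad \mathsf{Re}(e^{-\mathbf i\phi_{ba}}W_{ba})\ge R_{ba}\cos\psi_{ba},\tag{5}$$
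where $\phi_{ba}$ and $\psi_{ba}$ are the midpoint and half-length of the angle interval. Every feasible solution of cost at most $\overline{\mathsf{obj}}$ satisfies (2)–(5) [21, Proposition 3].

### 2.2 Bound Tightening with a relative margin

As in [21], the *tracked quantities* $q$ are $L_b$ for the buses and $\mathsf{Im}(W_{ba})$ for the lines. A family $\mathbf I=(I_q)$ of closed intervals is *valid* if $q\in I_q$ at every feasible solution of cost at most $\overline{\mathsf{obj}}$.

A valid family induces new limits. The magnitude interval at $b$ is intersected with $I_{L_b}$. The angle interval of a line keeps those $\theta$ for which $vv'\sin\theta\in I_{\mathsf{Im}(W_{ba})}$ for some $v,v'$ in the new magnitude intervals of its ends. These are the updates (26)–(29) of [21]. We do not include the feasibility-based and Shortest Path updates of that paper.

Let $\mathcal F_\delta(\mathbf I)$ be the set of points that violate each of (2)–(5), written with the induced limits, by at most $\delta$. For a matrix constraint, this means $\succeq-\delta I$. Let $\mathbf I^0$ be the family whose intervals all equal $\mathbb R$.

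▶ **Definition 1.** *An $(\epsilon,\delta)$-step selects some tracked quantities and, for each of them, sets*
$$I_q\leftarrow I_q\cap q(\mathcal F_\delta(\mathbf I))^\epsilon.$$
*A family is $(\epsilon,\delta)$-reachable if finitely many such steps produce it from $\mathbf I^0$. An $(\epsilon,\delta)$-pass is any family $(J_q)$ such that*
$$q(\mathcal F_0(\mathbf I^0))\subset J_q\subset q(\mathcal F_\delta(\mathbf I^0))^\epsilon\quad\text{for all }q.$$

Exact OBBT is the case $\epsilon=\delta=0$. The margin is proportional to the tightened interval, so it shrinks with the bounds.

## 3 An online feasibility test

### 3.1 Sparse semidefinite systems

In Sections 3 and 4, $\mathcal T$ is a rooted binary tree with at most $D$ nodes on any path from the root to a leaf. Each node $v$ has a nonempty *bag* $\beta_v$ of at most $s$ real variables, where $s\ge2$. The nodes whose bags contain a given variable form a subtree.

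A *constraint at $v$* has the form $A(x)\succeq0$. The matrix $A(x)$ is real symmetric of order at most $s$, and affine in the variables of $\beta_v$.

### 3.2 Approximate elimination of variables

▶ **Lemma 2.** *Let $\mathcal A$ be a list of $p$ affine functions of at most $s$ variables, and let $\zeta\in(0,1]$. Let $\mathcal S$ be the set of functions in $\mathsf{aco}(\mathcal A)$ that depend only on a prescribed subset of the variables. In $p^{O(1)}(s/\zeta)^{O(s)}$ operations, one can compute a list $\mathcal A'\subset\mathcal S$ of size $(s/\zeta)^{O(s)}$ with $\mathcal S\subset e^\zeta\,\mathsf{aco}(\mathcal A')$. Each member of $\mathcal A'$ comes with coefficients over $\mathcal A$ of $\ell_1$ norm at most one.*

**Proof.** We first explain how to prune a list, using a barycentric spanner [3]. Let $d\le s+1$ be the dimension of its span. Choose a basis greedily, each element being farthest from the span of its predecessors, at distances $a_1,\dots,a_d$. In the Gram–Schmidt frame, the $i$-th coordinate of every element has modulus at most $a_i$. By Hadamard's inequality, no basis taken from the list has a determinant more than $d^{d/2}$ times larger.

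While some element has a coordinate of modulus above 2 in the current basis, exchange it with the corresponding basis element. Each exchange doubles the determinant, so there are $O(d\log d)$ exchanges.

Put $\zeta'=\zeta/(s+1)$ and divide $[-2,2]^d$ into cells of side at most $\zeta'/d$. Keep the basis and one element from each occupied cell. Every element differs from a kept one by a member of $\zeta'\mathsf{aco}(\text{basis})$. Pruning therefore loses a factor of at most $1+\zeta'$.

To eliminate one variable, intersect the polytope $\mathsf{aco}(\mathcal A)$ with the hyperplane where its coefficient vanishes. The section is generated by the elements of $\pm\mathcal A$ on the hyperplane and by the crossing points of the segments joining two such elements. Prune once at the start and once after each of the at most $s$ eliminations. The total loss is at most $(1+\zeta')^{s+1}\le e^\zeta$. ◀

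### 3.3 Description of the test

Constraints $A_1,A_2,\dots$ arrive one at a time, at most $M\ge2$ in all. For each of them, the test maintains an invertible matrix $U_i$ and the residual
$$E_i(x)=U_iA_i(x)U_i^\top-I.$$
It changes the $U_i$ until some $x$ makes all the residuals small.

Attach to each node of $\mathcal T$ a complete binary tree of depth $\lceil\log_2M\rceil$, all of whose nodes have the same bag as that node. The new leaves are called *slots*, and each constraint occupies one. We store only the nodes that have an occupied slot below them. Paths from the root have at most $\hat D=D+\lceil\log_2M\rceil+1$ nodes.

Each stored node has a list of affine functions, its *rows*. The rows of slot $i$ are the entries of $E_i$. The rows of any other node are obtained from those of its children by Lemma 2, with $\zeta=1/(2\hat D)$, keeping the variables shared with its parent. In particular, the rows of the root are constants.

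▶ **Lemma 3.** *If all the rows of the root have modulus at most $1/(4s)$, then some $x$ satisfies $A_i(x)\succ0$ for all $i$.*

**Proof.** Let $\mathcal S_v$ be the set of functions that lie in the $\mathsf{aco}$ of all slot rows below $v$ and depend only on variables shared with the parent of $v$. Write a member of $\mathcal S_v$ as a convex combination, with positive coefficients, of functions $f_c$ from the $\mathsf{aco}$ of the slot rows below the children $c$.

A variable that occurs below $c$ and is not in $\beta_v$ occurs below no other child. Its coefficient in $f_c$ must therefore vanish, so $f_c\in\mathcal S_c$. By induction and Lemma 2, every constant in the $\mathsf{aco}$ of all slot rows has modulus at most $e^{1/2}/(4s)\le1/(2s)$.

By Linear Programming duality, the largest such constant equals $\min_x\max_{i,a,b}|E_i(x)_{ab}|$. Some $x$ thus has $\|E_i(x)\|\le1/2$ for all $i$, which gives $A_i(x)\succ0$. ◀

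Every row also carries a real *weight*, initially zero. The *mass* of a node is the $\ell_1$ norm of its weights. Put $\mu=1/(16s\hat D)$. We use three operations.

- **Push** a node that is not a slot. Transfer the weight of each row to the rows of the children, according to the coefficients from Lemma 2. The weights of the node become zero.
- **Refresh** slot $i$. Push its proper ancestors, from the root downwards. Write the weighted sum of its rows as $\langle\Lambda,E_i\rangle$, where $\Lambda$ is the symmetrized matrix of weights. Replace $U_i$ by $CU_i$, where $C^\top C=I-\Lambda$. Set the weights of the slot to zero, and rebuild the rows of the slot and its ancestors, from the bottom up.
- **Settle.** While some node has mass at least $\mu$, refresh it if it is a slot and push it otherwise.

A new constraint takes a free slot with $U_i=I$. We refresh this slot and settle. Then, as long as the root has a row of modulus above $1/(4s)$, we make a *move*: we add $\mu$ times the sign of this row to its weight, and settle.

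Fix $\rho\in(0,1/2]$. The test *stops* for good if the total number of moves exceeds $128s^3\hat Dm\log(1/\rho)$, where $m$ is the number of constraints received so far. Otherwise it *accepts* when the moves end, and waits for the next constraint.

▶ **Proposition 4.** *If the test accepts, some $x$ satisfies $A_i(x)\succ0$ for all $i$. If it stops, no $x$ satisfies $\rho I\preceq A_i(x)\preceq I$ for all $i$. The first $m$ insertions take $m(s\hat D)^{O(s)}\log(1/\rho)$ operations.*

**Proof.** The first claim is Lemma 3.

Before a move, every mass is below $\mu$. Pushes and refreshes increase neither the total mass nor the mass of any path from the root to a slot. Such a path therefore always has mass at most $(\hat D+1)\mu\le1/(8s)$. At every refresh, $\|\Lambda\|_F$ is at most the mass of the slot, hence at most $1/(8s)$, so $C$ exists. Over $N$ moves, the masses consumed by refreshes add up to at most $N\mu$. It follows that
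$$\sum_{\text{refreshes}}\|\Lambda\|_F^2\le\frac{N\mu}{8s}.\tag{6}$$

Suppose that $\rho I\preceq A_i(x)\preceq I$ for the $m$ constraints received so far. Put $Z_i=U_iA_i(x)U_i^\top$ and
$$\Phi=\sum_i\big(\mathsf{Tr}(Z_i-I)-\log\det Z_i\big)-\Gamma,$$
where $\Gamma$ is the weighted sum of all the rows, evaluated at $x$. Each term of the sum over $i$ is nonnegative.

Occupying a new slot raises $\Phi$ by at most $s\log(1/\rho)$. A push leaves $\Phi$ unchanged, and so does the rebuilding of rows of zero weight. The weight added in a move lowers $\Phi$ by at least $\mu/(4s)$. In a refresh, term $i$ changes by
$$-\langle\Lambda,Z_i\rangle-\log\det(I-\Lambda)\le-\langle\Lambda,E_i(x)\rangle+\|\Lambda\|_F^2,$$
because $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. At the same time, $\Gamma$ loses $\langle\Lambda,E_i(x)\rangle$. A refresh thus raises $\Phi$ by at most $\|\Lambda\|_F^2$.

After $N$ moves, imagine refreshing every occupied slot once more. Inequality (6) still holds, all weights become zero, and hence $\Phi\ge0$. This gives
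$$0\le ms\log(1/\rho)-\frac{N\mu}{4s}+\frac{N\mu}{8s},$$
that is, $N\le128s^3\hat Dm\log(1/\rho)$. The test cannot have stopped.

For the cost, sum the masses after multiplying each by $\hat D$ minus the depth of its node, the root having depth zero. A move adds at most $\mu\hat D$ to this sum, and each iteration of Settle removes at least $\mu$. There are thus at most $N\hat D$ such iterations. Each of them, like each insertion, takes $(s\hat D)^{O(s)}$ operations by Lemma 2. ◀

## 4 Maintaining the bounds of all variables

We now consider a system that receives at most $m$ constraints in total, counting the initial ones. Its current solution set is $X$. We make two assumptions.

- **(A1)** Each node initially carries the constraints $(1\pm x_j)/2\ge0$ for the variables of its bag. Every constraint satisfies $\|A_i(x)\|\le1$ on the cube $\|x\|_\infty\le1$.
- **(A2)** Some point $x^\circ$ satisfies $A_i(x^\circ)\succeq rI$ for every constraint received. The number $r\in(0,1/4]$ is known, but $x^\circ$ need not be.

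For every $x$ in the cube, $(1-r/2)x^\circ+(r/2)x$ is feasible. Hence $X$ always contains a cube of side $r$.

### 4.1 Replacing the outside of a subtree

Let $K_v$ be the projection of $X$ on $\beta_v$, and let $X_v$ be its projection on all the variables of the subtree rooted at $v$. For a polytope $P_v\subset\mathbb R^{\beta_v}$, let $G_v$ be the set defined by the constraints of this subtree together with $x_{\beta_v}\in P_v$.

The next lemma shows that a relative error on the bag is not amplified inside the subtree, however ill-conditioned the constraints are.

▶ **Lemma 5.** *If $K_v\subset P_v\subset K_v^\alpha$, then $X_v\subset G_v\subset X_v^\alpha$.*

**Proof.** The first inclusion is immediate. Let $x\in G_v$. There are $p,p',p''\in X$ such that $x$ and $p+\alpha(p'-p'')$ agree on $\beta_v$. Then
$$x'=\frac{x+\alpha p''}{1+\alpha}\qquad\text{and}\qquad\frac{p+\alpha p'}{1+\alpha}$$
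agree on $\beta_v$, where $x'$ is defined on the variables of the subtree. By convexity, the first point satisfies the constraints of the subtree and the second belongs to $X$.

Every variable that occurs both inside and outside the subtree lies in $\beta_v$. The two points can therefore be glued, and $x'\in X_v$. Finally, $x=x'+\alpha(x'-p'')\in X_v^\alpha$. ◀

### 4.2 Following one shrinking projection

Each node $c$ has a *tracker*, which maintains $P_c$. This polytope starts as the cube and receives *cuts*. The *source* $G$ of the tracker is $G_v$ if $v$ is the parent of $c$, and $X$ if $c$ is the root. Let $K$ be the projection of $G$ on $\beta_c$. Put
$$d=|\beta_c|,\qquad\eta=\frac\epsilon{4D},\qquad h=\frac1{\lceil16s/\eta\rceil},\qquad\rho=r\Big(\frac h{4s}\Big)^2.$$

The tracker works in phases. A phase has affine coordinates $y$ on $\mathbb R^{\beta_c}$ such that $P_c\subset\Pi=\{\|y\|_\infty\le1\}$. The first phase uses the original coordinates.

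Let $\mathcal U=\{u\in h\mathbb Z^d:\|u\|_\infty=1\}$. For each $u\in\mathcal U$ and each $\tau\in h\mathbb Z\cap[-s,s]$, the phase runs one copy of the test of Section 3. This copy receives the constraint $(u^\top y-\tau)/(2s)\ge0$, and all present and future constraints of the source. If it stops, $P_c$ receives the cut
$$(\tau+2h-u^\top y)/(4s)\ge0.\tag{7}$$

Once all the copies are up to date, let $\tau_u$ be the least stopped threshold in direction $u$. If $\tau_u+\tau_{-u}+4h\le1$ for some $u$, the phase ends and its copies are discarded. In that case, choose $j$ with $|u_j|=1$. The next phase replaces $y_j$ by the affine function of $u^\top y$ that maps $[-\tau_{-u}-2h,\tau_u+2h]$ onto $[-1,1]$. If there is no such $u$, the tracker is *idle*.

After each insertion into the system, we run the trackers that have received new constraints, from the root downwards, until all are idle.

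▶ **Lemma 6.** *At all times, $K\subset P_c\subset\Pi$. A tracker has $O(s\log(1/r))$ phases. When it is idle, $P_c\subset K^\eta$, and for each $x_j$ in its bag the thresholds give an interval $J_j$ with $x_j(K)\subset J_j\subset x_j(K)^\eta$.*

**Proof.** We show by induction over time that each cut is valid for its source, has value at least $h/(4s)$ at $x^\circ$, and has value at most 1 on $P_c$. These properties imply that $x^\circ$, restricted to the relevant variables, lies in every source. They also imply that the constraints of a source are $\preceq I$ on that source.

Suppose that the copy $(u,\tau)$ stops although some $x\in G$ has $u^\top y\ge\tau+h$. Put $\lambda=h/(4s)$ and consider $(1-\lambda)x+\lambda x^\circ$. Since $|u^\top y|\le s$ on $\Pi$, this point has $u^\top y\ge\tau+h/2$. At this point, every constraint of the copy lies between $\rho I$ and $I$. This contradicts Proposition 4.

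Thus $u^\top y<\tau+h$ on $G$, and (7) has the three properties. They persist because the sets only shrink. The new sides of $\Pi$ at a change of phase are cuts, so $P_c\subset\Pi$ is preserved.

A change of phase at least halves the volume of $\Pi$. This volume starts at $2^d$ and never falls below $r^d$, which bounds the number of phases.

A copy with $\tau=s$ cannot accept, so $\tau_u$ is well defined. Either $\tau_u=-s$, or the copy with threshold $\tau_u-h$ accepts. In both cases,
$$\max_Ku^\top y\ge\tau_u-h.$$
When the tracker is idle, the width of $K$ in direction $u$ therefore exceeds $1-6h$.

Any $u'$ with $\|u'\|_\infty=1$ is within $h$ of some $u\in\mathcal U$ in the maximum norm. Then $|(u-u')^\top y|\le sh$ on $\Pi$, so
$$\max_{P_c}u'^\top y\ \le\ \tau_u+(s+2)h\ \le\ \max_Ku'^\top y+5sh.\tag{8}$$
The width of $K$ in direction $u'$ is at least $1-8sh\ge1/2$, and $5sh\le\eta/2$. The right-hand side of (8) is thus at most $\max_{K^\eta}u'^\top y$. This proves $P_c\subset K^\eta$. The middle term of (8), taken in the directions of $\pm x_j$, gives the ends of $J_j$. ◀

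### 4.3 The data structure

▶ **Theorem 7.** *Assume (A1) and (A2), and let $\epsilon\in(0,1/2]$. A deterministic algorithm explicitly maintains intervals $J_j$ such that, after each insertion and for every variable,*
$$x_j(X)\subset J_j\subset x_j(X)^\epsilon.$$
*The insertions may depend on earlier outputs. The total number of operations is*
$$m\,\big(s(D+\log m)/\epsilon\big)^{O(s)}\log^4(1/r).$$

**Proof.** Define $\alpha_k$ by $1+2\alpha_k=(1+2\eta)^k$. We claim that, when all trackers are idle, $K_v\subset P_v\subset K_v^{\alpha_{k+1}}$ for each node $v$ of depth $k$.

For the root, this is Lemma 6. If it holds for $v$, Lemma 5 shows that the set $K$ followed at a child $c$ lies between $K_c$ and $K_c^{\alpha_{k+1}}$. Lemma 6 and (1) then give the claim for $c$. The same argument applies to $J_j$, which we read at one fixed node containing $x_j$. Finally, $1+2\alpha_D\le e^{\epsilon/2}$, so $\alpha_D\le\epsilon$.

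Over all its phases, a tracker launches at most $T=(s/h)^{O(s)}\log(1/r)$ copies of the test. It therefore produces at most $T$ cuts, and its intervals change only at a cut or a change of phase.

Let $m_v$ be the final number of constraints of the system in the subtree of $v$. A copy with source $G_v$ receives at most $m_v+T+1$ constraints, and a copy of the root tracker at most $m+1$. Moreover, $\sum_vm_v\le Dm$, and the tree has at most $m$ nodes. The copies thus receive $O(DmT^2)$ constraints in all.

Apply Proposition 4 with $M=m+T+1$. The factors $T^2$ and $\log(1/\rho)$ contribute three powers of $\log(1/r)$. The fourth comes from $\hat D$, since $(\log\log(1/r))^{O(s)}\le s^{O(s)}\log(1/r)$. ◀

## 5 Iterated Bound Tightening in nearly linear time

### 5.1 Encoding the relaxation

In this section $\omega$ is fixed. We use the following result of Bodlaender and Hagerup [8]. A tree decomposition with $N$ nodes and bags of fixed size $s$ can be transformed in $O(N)$ time into a rooted binary one with $O(N)$ nodes, depth $O(\log N)$ and bags of size at most $3s$. Applied to the graph in which each old bag is a clique, it places each old bag inside a new one.

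▶ **Lemma 8.** *Let $\delta\in(0,1/2]$. Constraints (2)–(5) can be encoded as a system satisfying (A1), with $O(n)$ constraints, $s=O(\omega^2)$ and $D=O(\log n)$. For some $r=\delta/H^{O(1)}$ and every valid family $\mathbf I$, the following hold.*

- *Each point of $\mathcal F_0(\mathbf I)$ has a lift, independent of $\mathbf I$, at which all constraints are $\succeq rI$.*
- *Each solution of the system projects into $\mathcal F_\delta(\mathbf I)$.*

*Only the encodings of (4) and (5) depend on $\mathbf I$, and each of these inequalities is encoded by one constraint.*

**Proof.** For each generator, attach as a leaf a copy of a clique containing its bus. Duplicate nodes to make the tree binary. Give each node the real variables $W,L,R$ of its clique. Give each generator leaf its injection and an epigraph variable for its cost.

Only the power balances and the cutoff are not confined to a bag. Accumulate the terms of the balance at $b$ along the subtree of the cliques containing $b$, with one running sum per node, shared with its parent. Accumulate the costs along the whole tree in the same way. This adds $O(\omega)$ variables per bag.

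Replace equations by pairs of inequalities. Write moduli and convex quadratics as matrix inequalities of order at most three, and Hermitian blocks as real blocks of twice the order. Then balance the tree, giving a dummy variable to any empty bag.

In the natural lift of a point of $\mathcal F_0(\mathbf I)$, all variables are bounded by $H^{O(1)}$. Scale them into $[-1/2,1/2]$. Divide all matrices by a common factor $H^{O(1)}$, so that their norms are at most $1/2$ on the cube. Add $rI$ to each, and add the cube constraints of (A1). The first property follows. A solution of the resulting system violates each original constraint by at most $H^{O(1)}r$, which gives the second. ◀

The relaxation is monotone in the bounds, up to a change of tolerance.

▶ **Lemma 9.** *There is an absolute constant $C_0\ge1$ such that $\mathcal F_\delta(\mathbf I)\subset\mathcal F_{C_0\sqrt\delta}(\mathbf I')$ whenever $\mathbf I$ is valid, $I_q\subset I'_q$ for all $q$, and $\delta\le1$.*

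**Proof.** The limits induced by $\mathbf I'$ are wider than those induced by $\mathbf I$. Each factor $\ell_b$ for $\mathbf I'$ is the corresponding factor for $\mathbf I$ plus a constant in $[0,2]$. Expanding the products shows that (4) for $\mathbf I'$ is violated by at most $5\delta$.

For a line, put $R'=R_{ba}+\delta\in[0,6]$ and $e^{-\mathbf i\phi_{ba}}W_{ba}=p+\mathbf ip'$. We have $p^2+p'^2\le R'^2$ and $p\ge R'\cos\psi_{ba}-2\delta$. Let $\Sigma$ be the convex hull of the arc of radius $R'$ over the angle interval induced by $\mathbf I$.

If $p\ge R'\cos\psi_{ba}$, then $W_{ba}\in\Sigma$. Otherwise $p'^2\le R'^2\sin^2\psi_{ba}+4R'\delta$, so $W_{ba}$ is within $O(\sqrt\delta)$ of the chord of $\Sigma$. Constraints (5) for $\mathbf I'$, with $R'$ in place of $R_{ba}$, are linear and hold on the arc. They therefore hold on $\Sigma$, and the claim follows. ◀

### 5.2 The algorithm

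Put $\delta'=(\delta/C_0)^2$ and take $r$ from Lemma 8 for the tolerance $\delta'$.

1. **Initialization.** Start the data structure of Theorem 7, with accuracy $\epsilon/4$, on the encoding for $\mathbf I^0$. Let $J_q$ denote the intervals it maintains. Set $I_q\leftarrow J_q$ for all $q$, and insert Constraints (4)–(5) for $\mathbf I$.
2. **Iterations.** While some $q$ has $|I_q\cap J_q|<(1-\epsilon/4)|I_q|$, set $I_q\leftarrow I_q\cap J_q$ and insert those of Constraints (4)–(5) that have changed.

Old constraints are never removed. The condition in step 2 is checked again only when $J_q$ changes.

▶ **Theorem 10.** *Fix $\omega$. Consider an ACOPF instance as in Section 2.1, given with cliques of at most $\omega$ buses and the cost of a feasible solution. Let $\epsilon,\delta\in(0,1/2]$. The algorithm ends after*
$$n\,(\log n/\epsilon)^{O(\omega^2)}\log^6(H/\delta)$$
*operations, up to a factor depending only on $\omega$. Moreover:*

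- *The first family it computes is an $(\epsilon,\delta)$-pass.*
- *Its final family $\mathbf I$ is valid, and $I_q\subset I'_q$ for all $q$ and every $(\epsilon,\delta)$-reachable family $\mathbf I'$.*

**Proof.** We show by induction that the lift of each feasible solution of cost at most $\overline{\mathsf{obj}}$ satisfies all inserted constraints with margin $r$. This holds initially. As long as it holds, the lift belongs to $X$, so its tracked quantities lie in the intervals $J_q$. The updated family is then valid, and Lemma 8 applies to the new constraints.

This proves validity. Since one such solution exists, it also proves (A2) throughout the run. The statement about the first family follows from Lemma 8 and Theorem 7.

Each $I_q$ always contains $q(X)$, since $X$ only shrinks. In scaled units, its length is at most 4 after step 1 and never less than $r$. It is therefore updated $O(\epsilon^{-1}\log(1/r))$ times.

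An update at a line changes $O(1)$ constraints. An update at a bus changes $O(1)$ constraints per pair of $\mathcal E$ containing that bus. As $|\mathcal E|=O(n)$, we may take $m=O(n\epsilon^{-1}\log(1/r))$ in Theorem 7. The factors $m$ and $(\log m)^{O(s)}$ each add one power of $\log(1/r)$, which gives the stated cost.

At termination,
$$(1-\epsilon/4)|I_q|\le|J_q|\le(1+\epsilon/2)|q(X)|.$$
Hence $|I_q|\le(1+\epsilon)|q(X)|$, and so $I_q\subset q(X)^\epsilon$. All constraints for the final family have been inserted, so $X$ projects into $\mathcal F_{\delta'}(\mathbf I)$. If a family $\mathbf I'$ contains $\mathbf I$, Lemma 9 gives
$$I_q\subset q(\mathcal F_{\delta'}(\mathbf I))^\epsilon\subset q(\mathcal F_\delta(\mathbf I'))^\epsilon.$$
Thus $\mathbf I'$ still contains $\mathbf I$ after any $(\epsilon,\delta)$-step. Since $\mathbf I^0$ contains $\mathbf I$, so does every reachable family. ◀

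## 6 A matching lower bound for one pass

In the Orthogonal Vectors problem, we are given two lists of $N$ vectors in $\{0,1\}^d$. We must decide whether a vector of the first list is orthogonal to a vector of the second.

The *Orthogonal Vectors Hypothesis* states that for every $\gamma>0$ there is a $C$ such that this problem, with $d\le C\log_2N$, cannot be solved in time $O(N^{2-\gamma})$. It follows from the Strong Exponential Time Hypothesis [23]. We assume it in the model of computation used by the tightening algorithm.

### 6.1 A hard linear system

Let the first list be $a^1,\dots,a^N$. Fix an integer $g\ge1$, put $\ell=\lceil d/g\rceil$, and pad the vectors with zeros into $g\times\ell$ arrays. Put $\nu_i=2^i-1$ and $Q=Ng\ell4^\ell$.

For $e\in\{0,1\}^{g\times\ell}$, define $t(e)$ by $t_{j0}=0$ and
$$t_{ji}=\begin{cases}t_{j,i-1}&\text{if }e_{ji}=0,\\ \nu_i-t_{j,i-1}&\text{if }e_{ji}=1.\end{cases}$$
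Let $\tau(e)=(t_{j\ell})_j\in\{0,\dots,\nu_\ell\}^g$. The map $\tau$ is injective, because $t_{ji}>\nu_{i-1}$ exactly when $e_{ji}=1$. In both cases of the recursion, $t_{ji}^2-t_{j,i-1}^2=\nu_i(t_{ji}-t_{j,i-1})$. Hence
$$\|\tau(e)\|^2=\sum_{j,i}\nu_i(t_{ji}-t_{j,i-1}).\tag{9}$$

The next system uses Klee–Minty cubes with large shadows, as in [15], and joins some of their faces by the formulation of Balas [4]. With $t^k_{j0}=0$, it reads
$$\begin{gathered}
\lambda_k\ge0,\qquad\sum_k\lambda_k=1,\qquad t^k_{j,i-1}\le t^k_{ji}\le\nu_i\lambda_k-t^k_{j,i-1},\\
t^k_{ji}=t^k_{j,i-1}\ \text{ if }a^k_{ji}=1,\qquad y_j=\sum_kt^k_{j\ell},\qquad\sigma=\sum_{k,j,i}\nu_i(t^k_{ji}-t^k_{j,i-1}),\\
z_e=\sigma-2\tau(e)^\top y+\|\tau(e)\|^2\quad\text{for each }e\text{ in the second list}.
\end{gathered}\tag{10}$$

Expand every sum into running sums, and every equation into two inequalities. We obtain $O(Ng\ell)$ inequalities with at most four variables each.

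For each $k$, the $g$ partial sums of $y$ up to index $k$ form one *group*. Every other variable is a group by itself. An inequality involves at most one variable per group. Processing first the indices $k$ and then the vectors $e$ in order gives a path decomposition with $O(1)$ groups per bag.

▶ **Lemma 11.** *On (10), the range of $z_e$ lies in $[0,g4^\ell]$. Its minimum is 0 if $e$ is orthogonal to some $a^k$, and at least 1 otherwise. For $\xi$ below a suitable $Q^{-O(1)}$, a point that violates each inequality by at most $\xi$ is within $Q^{O(1)}\xi$ of a solution.*

**Proof.** For $\lambda_k=1$, the two-sided inequalities imply $0\le t^k_{j,i-1}\le\nu_{i-1}$. The two bounds on $t^k_{ji}$ thus never coincide, and a vertex makes exactly one of them tight for each $(j,i)$. The vertices are therefore the points $t(e')$. The equations select the face whose vertices have $e'$ orthogonal to $a^k$. For general $\lambda_k\ge0$, this face is scaled by $\lambda_k$.

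By (9), the range of $z_e$ is the convex hull of the integers $\|\tau(e')-\tau(e)\|^2$, where $e'$ is orthogonal to some $a^k$. As $\tau$ is injective, the first two claims follow.

For the last claim, replace the negative $\lambda_k$ by zero and renormalize. Then, for increasing $i$, move $t^k_{ji}$ to the nearest admissible value. Such a value exists because $t^k_{j,i-1}\le\nu_{i-1}\lambda_k$. Each displacement exceeds the preceding one by at most $Q^{O(1)}\xi$. Finally, recompute the sums. ◀

### 6.2 Embedding the system in a power network

▶ **Theorem 12.** *Assume the Orthogonal Vectors Hypothesis. There is an absolute constant $\omega_0$ such that, for each $\gamma\in(0,1)$, some $c>0$ has the following property. For no fixed $\omega\ge\omega_0$ can an $(\epsilon,\delta)$-pass be computed, on all instances with cliques of at most $\omega$ buses, in time*
$$O\big(n^{2-\gamma}\,\epsilon^{-c\omega^2}\log^{O(1)}(H/\delta)\big).$$

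**Proof.** Write the expanded system as $\sum_j\alpha_{ij}x_j\le\alpha_{i0}$. Let $x^0$ be its solution with $\lambda_1=1$ and all $t^k=0$. Let $\kappa=Q^{-O(1)}$ be small enough.

*The network.* All lines are purely inductive. A line of susceptance $B$ has $F_{ba}=\mathbf iB(W_{bb}-W_{ba})$, so its active flow is $B\,\mathsf{Im}(W_{ba})$. A *tie* is a line with $B=1$ and thermal limit zero.

A group of $k$ variables receives two sets of $\lceil\sqrt k\rceil$ buses, called *terminals*. Each of its variables $x_j$ is assigned its own pair $(p_j,p'_j)$, with one terminal from each set. Inequality $i$ receives a bus $o_i$. For each $\alpha_{ij}\ne0$, we add:

- two buses $b_{ij}$ and $b'_{ij}$, tied to $p_j$ and $p'_j$ respectively if $\alpha_{ij}>0$, and in the reverse order otherwise;
- a line $(b_{ij},b'_{ij})$ of susceptance $|\alpha_{ij}|$, and a line $(o_i,b_{ij})$ of susceptance 1.

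Every bus has one generator. The active injection at $b_{ij}$ is fixed to zero. The one at $o_i$ is at most $\kappa(\alpha_{i0}-\sum_j\alpha_{ij}x^0_j)\ge0$. All other injection and thermal limits are large, of size $Q^{O(1)}$. Demands, shunts and costs are zero. Magnitude limits are $[0.9,1.1]$ and angle limits are $\pm\pi/3$. The profile $V\equiv1$ is feasible, with $\overline{\mathsf{obj}}=0$.

In the path decomposition, replace each group by its terminals. For each inequality, add a leaf containing its own buses and the terminals of its variables. This gives $n=O(Ng\ell)$ and cliques of at most $C_1\sqrt g$ buses, for an absolute constant $C_1$.

*From the system to the relaxation.* Let $x$ solve (10), and put $\tilde x=\kappa(x-x^0)$. Let $\pi$ map each bus $b_{ij}$ or $b'_{ij}$ to its terminal, and fix the other buses. Define a real skew-symmetric matrix $\Omega$, indexed by the terminals and the $o_i$, by
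$$\Omega_{p_jp'_j}=\tilde x_j,\qquad\Omega_{o_i\pi(b_{ij})}=\alpha_{ij}\tilde x_j,$$
with zeros in the remaining positions. There is no conflict, because the variables of one inequality belong to different groups. By the choice of $\kappa$, we have $\|\Omega\|\le1/2$.

The matrix $\widehat W=\frac12(I+\mathbf 1\mathbf 1^\top)+\mathbf i\Omega$ is thus positive semidefinite with unit diagonal. Set $W_{ba}=\widehat W_{\pi(b)\pi(a)}$ and $L_b=R_{ba}=1$. Then (3) and (4) hold. So does (5), because $\mathsf{Re}(W_{ba})\ge1/2\ge|\mathsf{Im}(W_{ba})|$.

Ties carry no flow, the active flows cancel at $b_{ij}$, and the injection at $o_i$ equals $\sum_j\alpha_{ij}\tilde x_j$. We obtain a point of $\mathcal F_0(\mathbf I^0)$ with
$$\mathsf{Im}(W_{b_{ij}b'_{ij}})=\operatorname{sign}(\alpha_{ij})\,\kappa\,(x_j-x_j^0).\tag{11}$$

*From the relaxation to the system.* Take a point of $\mathcal F_\delta(\mathbf I^0)$. A partial Hermitian matrix with a chordal pattern and positive semidefinite clique blocks has a positive semidefinite completion [18]. Let $\widehat W$ be such a completion of $W+\delta I$.

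In a Gram representation of $\widehat W$, the vectors are bounded, and those of two tied buses are at distance at most $2\sqrt\delta$. Define $x_j=x_j^0+\mathsf{Im}(\widehat W_{p_jp'_j})/\kappa$. Then (11) holds up to $O(\sqrt\delta)$. The active balances at $b_{ij}$ and $o_i$ show that $x$ violates each inequality by at most $Q^{O(1)}\sqrt\delta$. By Lemma 11, $x$ is within $Q^{O(1)}\sqrt\delta$ of a solution.

*Conclusion.* Through (11), identify each $z_e$ with the tracked quantity of one line. Take $\delta=Q^{-O(1)}$ small enough. The range of this quantity on $\mathcal F_0(\mathbf I^0)$ contains the range of $z_e$ on (10). Its range on $\mathcal F_\delta(\mathbf I^0)$ exceeds that of $z_e$ by at most $1/4$ on each side.

Take $\epsilon=1/(4g4^\ell+4)$. In any $(\epsilon,\delta)$-pass, the lower bound for $z_e$ is at most 0 if $e$ is orthogonal to some $a^k$, and at least $1/2$ otherwise. One pass therefore solves the Orthogonal Vectors instance.

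Put $\omega_0=\lceil C_1\rceil$ and $g=\lfloor(\omega/C_1)^2\rfloor$, so that $\omega^2\le2C_1^2g$. Let $C$ be the constant of the hypothesis for $\gamma/2$. For $d\le C\log_2N$ and fixed $\omega$, we have
$$n=O(N\log N),\qquad\log(H/\delta)=O(\log N),\qquad\epsilon^{-c\omega^2}=O(N^{4cCC_1^2}).$$
With $c=\gamma/(16CC_1^2)$, the assumed algorithm would solve the instance in time $O(N^{2-\gamma/2})$. This contradicts the hypothesis. ◀

## 7 Conclusion and perspectives

On networks of bounded treewidth and at fixed relative accuracy, the number of bounds and the number of passes do not prevent OBBT from running in nearly linear time. For one pass, the factor $\epsilon^{-\Theta(\omega^2)}$ is the price of a strongly subquadratic running time, under the Orthogonal Vectors Hypothesis. Theorem 7 is not specific to power flows: it applies to any semidefinite system of bounded width satisfying (A1) and (A2), and to any rule generating local cuts that preserves these assumptions.

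These are complexity results in the real-number model, and we report no experiments. The exponent $O(\omega^2)$ is too large for a direct implementation on transmission networks. Theorem 10 compares with OBBT with a positive margin and tolerance, not with the limit of exact OBBT, and it does not assert that the optimality gap closes. A natural next step is to generate the directions of the trackers on demand, so that the cost reflects the actual complexity of the projections.

## References

1. P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 51(4):606–635, 2004.
2. X. An, C. Crozier, and S. S. Dey. Strengthening AC optimal power flow relaxation through offline bound tightening and linear approximations. arXiv:2610.32006, 2026.
3. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74(1):97–114, 2008.
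4. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.
5. P. Belotti, S. Cafieri, J. Lee, and L. Liberti. Feasibility-based bounds tightening via fixed points. In *COCOA*, pages 65–76, 2010.
6. D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.*, 28(2):1121–1150, 2018.
7. N. Blin, S. Gualandi, C. Maes, A. Lodi, and B. Stellato. Batched first-order methods for parallel LP solving in MIP. arXiv:2601.21990, 2026.
8. H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 27(6):1725–1746, 1998.
9. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow from duality. In *FOCS*, 2024.
10. J. van den Brand, Y. P. Liu, and A. Sidford. Dynamic maxflow via dynamic interior point methods. In *STOC*, 2023.
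11. A. Caprara and M. Locatelli. Global optimization problems and domain reduction strategies. *Math. Program.*, 125:123–137, 2010.
12. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.
13. C. Coffrin, H. Hijazi, and P. Van Hentenryck. Strengthening convex relaxations with bound tightening for power network optimization. In *CP*, pages 39–57, 2015.
14. S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In *STOC*, 2021. arXiv:2011.05365.
15. B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.
16. A. M. Gleixner, T. Berthold, B. Müller, and S. Weltge. Three enhancements for optimization-based bound tightening. *J. Glob. Optim.*, 67:731–757, 2017.
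17. S. Gopinath, H. Hijazi, T. Weisser, H. Nagarajan, M. Yetkin, K. Sundar, and R. Bent. Proving global optimality of ACOPF solutions. *Electric Power Systems Research*, 189, 2020.
18. R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 58:109–124, 1984.
19. Y. Gu and Z. Song. A faster small treewidth SDP solver. arXiv:2211.06033, 2022.
20. B. Kocuk, S. S. Dey, and X. A. Sun. Matrix minor reformulation and SOCP-based spatial branch-and-cut method for the AC optimal power flow problem. *Math. Program. Comput.*, 10(4):557–596, 2018.
21. A. Oustry. AC Optimal Power Flow: a Conic Programming relaxation and an iterative MILP scheme for Global Optimization. *Open J. Math. Optim.*, 3, article no. 6, 2022.
22. K. Sundar, H. Nagarajan, S. Misra, M. Lu, C. Coffrin, and R. Bent. Optimization-based bound tightening using a strengthened QC-relaxation of the optimal power flow problem. arXiv:1809.04565, 2018.
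23. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 348:357–365, 2005.
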